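# Ensemble Clustering from Unreliable Row Segments: Exact Limits on Clusters and Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Row segmentation clusters $n$ instances by running a base algorithm on subsets of size $m$ and fusing the results. We determine what it can recover when the base algorithm is inaccurate and often fails altogether. Suppose there are at most $K$ true classes. On every subset with at least an $\eta$ fraction outside its largest class, suppose the base algorithm reaches adjusted Rand index (or normalized mutual information) $\gamma>0$ with probability $p$, and is arbitrary otherwise. Fix $K$, $\gamma$, $p$, the number of base clusters and the confidence level, and put $d=\lfloor 1/p\rfloor$. We give an adaptive spectral scheme that attains any error $\varepsilon$ above a constant multiple of $\max\{\eta,1/m\}$, provided $n/m$ exceeds a polynomial in $1/\varepsilon$. Without labels, it returns at most $K^d$ nearly pure clusters. If the data are not almost a single class, $Kd-1$ label queries then classify them, and for $p>1/2$ the true partition is recovered with no labels. At small error and high confidence both counts are exactly optimal: the first for every $\gamma$, and the second for small $\gamma$ and enough base clusters. They follow from a combinatorial characterization of the families of partitions that an unreliable algorithm can confuse.

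**Index Terms**—Consensus clustering, co-association matrix, row segmentation, incomplete basic partitions, label complexity

## 1 Introduction

Consensus clustering fuses many basic partitions into one, in the hope that the result is better than its ingredients [1], [2], [3]. Liu, Wu, Liu, Tao and Fu [4] made this practical at scale with Spectral Ensemble Clustering (SEC) and its *row-segmentation* strategy, in which each basic partition covers only a sample of the instances. They observed excellent consensus partitions even when most basic partitions were of very low quality.

That observation raises a basic question: how often may the base algorithm fail before the true classes are lost? The convergence theorems of [4] say that the consensus stabilizes, but stability does not identify the limit with the truth. Failures may be systematic, and they may agree with each other on a wrong answer. In supervised learning a failed run is detected on labeled data and repeated. In clustering there is nothing to check it against.

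We answer the question in a worst-case model. The base algorithm beats chance by a margin $\gamma$ with probability $p$ on every segment that is not almost pure, including very unbalanced ones. Let $d=\lfloor1/p\rfloor$. Our contributions are the following.

First, for large enough data sets, adaptive row segmentation yields at most $K^d$ nearly pure clusters. If the data are not almost a single class, $Kd-1$ labels then classify them. Neither number depends on $\gamma$, on the accuracy, or on the data size. For example, with ten classes and a base algorithm that fails 60% of the time, 100 clusters or 19 labels suffice.

Second, neither number can be lowered by one. For labels this holds when $\gamma$ is small and the basic partitions may have $Kd$ clusters. In particular, $p=1/2$ is the sharp threshold for identifying the true partition without labels.

Third, we characterize confusion. One base algorithm can meet the guarantee for all members of a family of partitions, with some fixed margin and at arbitrarily fine resolution, exactly when a parameter of the family called its *height* is at most $1/p$.

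Fourth, among schemes with subexponentially many calls and boundedly many output clusters, our error and number of rounds are optimal up to constants. Nonadaptive row segmentation can be left with constant error, whatever consensus function follows it.

The results are theoretical. The constants are large, and we do not claim that K-means satisfies the assumption on general data.

## 2 Related Work

### 2.1 Ensemble Clustering

Co-association methods go back to [1], [2], and the combination of weak clusterings to [3]. Recovery guarantees are known when basic partitions are independent noisy copies of the truth [5], [6]. Zhang *et al.* [7] bound the distance of an ensemble from its own population limit. The closest analysis of row segmentation is that of Mukherjee, Sarkar and Bickel [8]. They stitch together clusterings of subgraphs and prove consistency when those clusterings are accurate. In our model no basic partition need be accurate, and most may be adversarial.

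### 2.2 Boosting

Our assumption imitates weak learnability [9]. Boosting-style resampling has been used as a clustering heuristic [10]. Our first stage uses the impurity potential from the analysis of decision trees by Kearns and Mansour [11], but it must choose its splits without labels. Our lower bound on rounds hides nested random sets, an idea also used for parallel boosting [12].

### 2.3 Ambiguous Outputs and Label Queries

Balcan, Blum and Vempala [13] allow a list or a tree as output when a similarity function does not determine the target. Lists of size about $1/p$ arise when only a $p$ fraction of a sample is reliable [14]. Our height is a relative of the eluder dimension [15]. We also use the closure algorithm of [16], and a leave-one-out argument in the style of inference dimension [17]. We know of no earlier work that determines the number of clusters or labels forced by the failure probability of a base algorithm.

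## 3 Consensus of Unreliable Partitions

Let $X$ contain $n$ instances with unknown labels $y:X\to[K]$. For a labeling or partition $g$ and a set $U$, let $\mu_g(U)$ be the fraction of $U$ outside its largest $g$-class. Let $G_g(U)$ be the Gini index, that is, one minus the sum of the squared class fractions. Then $\mu_g\le G_g\le2\mu_g$. We omit the subscript when $g=y$, and the argument when it is the segment under discussion. The *impurity* of a partition $\pi$ of $X$ is $n^{-1}\sum_{U\in\pi}|U|\mu(U)$.

A *segment* is a set of $m$ distinct instances, where $m>K$. A *base clusterer* $\mathcal A$ maps a segment to a random partition of it with at most $L$ clusters, independently on each call. A *scheme* sees only these partitions. It submits segments in rounds, each chosen using the answers from earlier rounds.

Throughout, $\operatorname{sim}$ is either the adjusted Rand index (ARI) [18] or the normalized mutual information $\mathrm{NMI}=I(f;g)/\sqrt{H_fH_g}$ [1]. The latter is zero if an entropy vanishes.

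**Definition 1.** *$\mathcal A$ is $(\gamma,p,\eta)$-weak for $y$ if, for every segment $T$ with $\mu(T)\ge\eta>0$,*
$$\Pr\{\operatorname{sim}(\mathcal A(T),y|_T)\ge\gamma\}\ge p.$$

Nothing is assumed about failed calls or about segments with $\mu(T)<\eta$.

**Theorem 1.** *Fix $K,L\ge2$, $\gamma,p\in(0,1]$ and $\theta\in(0,1)$, and let $d=\lfloor1/p\rfloor$. There is a constant $C$, depending only on these parameters, with the following property. Suppose that $\mathcal A$ is $(\gamma,p,\eta)$-weak for $y$, and that*
$$C\max\{\eta,1/m\}\le\varepsilon\le1/2,\qquad n\ge m\,\varepsilon^{-C}.$$
*Then, with probability at least $1-\theta$, the output $\pi$ of Algorithm 1 satisfies:*

*(a) $\pi$ has at most $K^d$ clusters and impurity at most $\varepsilon$.*

*(b) If $\mu(X)\ge\varepsilon$ and $p>1/2$, then $\pi$ agrees with $y$, after renaming, on all but $\varepsilon n$ instances.*

*(c) If $\mu(X)\ge\varepsilon$, then at most $Kd-1$ adaptive queries to $y$ give a labeling that agrees with $y$ on all but $\varepsilon n$ instances.*

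*The algorithm makes at most $C(n/m)\log n\log(1/\varepsilon)$ calls, in at most $C\log(1/\varepsilon)$ rounds.*

**Remark 1.** Suppose only that the mean of $\max\{\operatorname{sim},0\}$ is at least $\gamma_0$ on each segment with $\mu(T)\ge\eta$. Then $\mathcal A$ is $(\gamma,\gamma_0-\gamma,\eta)$-weak for every $\gamma<\gamma_0$. Taking $\gamma$ small gives $K^{\lfloor1/\gamma_0\rfloor}$ clusters.

**Remark 2.** Suppose we have $r$ views or algorithms, and on each such segment at least one reaches index $\gamma$. The successful one may be unknown and may change from segment to segment. Choosing one at random gives $p=1/r$.

All proofs are given in the appendices. They use Definition 1 only through the next lemma. For partitions $f,g$ of a segment with joint frequencies $p_{ij}$ and marginals $a_i,b_j$, the category utility [19] is
$$U_c(f,g)=\sum_{i,j}p_{ij}^2/a_i-\sum_jb_j^2 .$$

**Lemma 1.** *Let $c=\gamma^4/(16KL)$ and $\beta=c^2/(8K)$. Suppose $f$ has at most $L$ clusters, $g$ is nonconstant with at most $K$ classes, and $\operatorname{sim}(f,g)\ge\gamma$. Then*
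$$U_c(f,g)\ge\beta G_g\qquad\text{and}\qquad\beta\mu_g\le\mu_f\le\mu_g/\beta .$$

### 3.1 From Co-Association to Pure Pools

The first stage splits $X$ into many nearly pure sets. For a partition $f$ of a segment $T$, define
$$\mathbf P_f=\sum_{S\in f}\frac{\mathbf 1_S\mathbf 1_S^\top}{|S|}-\frac{\mathbf 1_T\mathbf 1_T^\top}{m}.$$
Given a target $\delta$, set
$$\lambda=\frac{p\beta}{32},\qquad D=\Big\lceil \frac L{\lambda^2}\Big\rceil,\qquad\sigma^2=\frac{\lambda}{8D},\qquad B=4\Big(1+\frac D{\sigma^2}\Big),$$
$$t=\Big\lceil\frac8\lambda\ln\frac1\delta\Big\rceil,\qquad\omega=(\delta B^{-t})^{D+1}.$$

To *split* a cell $U$ of size $N$, call $\mathcal A$ on $R=\lceil4N\ln(10n^2t/\theta)/(m\lambda^2)\rceil$ independent uniform segments of $U$. From the answers $f_1,\dots,f_R$, form the normalized co-association matrix
$$\widehat{\mathbf M}=\frac{N}{mR}\sum_{i=1}^R(\mathbf P_{f_i}-\operatorname{diag}\mathbf P_{f_i}).$$
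Take its leading orthogonal eigenvectors with eigenvalue above $2\lambda$, keeping at most $D$ of them, and scale each to mean square one. Round their entries toward zero to multiples of $\sigma$. Group together the instances whose rounded coordinates coincide.

Start from the single cell $X$. In each of $t$ rounds, split every cell of size at least $\omega n$. The final cells of size at least $\omega n$ are called *pools*.

**Theorem 2.** *Suppose that $U_c(\mathcal A(T),y|_T)\ge\beta G(T)$ with probability at least $p$ whenever $\mu(T)\ge\eta$. There is $C_0=C_0(L,\beta,p,\theta)$ with the following property. If*
$$\max\{8\eta,\,16L/(p\beta m)\}\le\delta\le1/2\qquad\text{and}\qquad n\ge m\delta^{-C_0},$$
*then there are at most $\delta^{-C_0}$ pools, each has at least $m$ instances, and together they miss at most $\delta n$ instances. With probability at least $1-\theta/5$,*
$$\sum_{A\text{ a pool}}|A|\,G(A)\le2\delta n .$$
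*The number of calls is at most $C_0(n/m)\log n\log(1/\delta)$.*

### 3.2 From Pools to Vetoes

The number of pools grows as the error shrinks, so pools must be merged. A single answer never justifies a merge, since $\mathcal A$ may split a pure set at will. We instead make $d+1$ hypotheses compete for the same probability mass.

Set
$$\nu=p-\frac1{d+1}>0,\qquad w=\beta^2/8,\qquad\zeta=\nu w^{d+2}/2 .$$
Let $y(A)$ be the most frequent label in a pool $A$. Call $A$ *clean* if $\mu(A)\le\zeta$.

For an ordered tuple $(A_0,\dots,A_{d+1})$ of distinct pools and a labeling $g$ of the pools, define the hypotheses
$$\mathcal H_j:\qquad g(A_0)=\dots=g(A_{j-1})\ne g(A_j),\qquad j=1,\dots,d+1 .$$
A *test segment* consists of $m_j=\lceil w^jm\rceil$ uniformly chosen instances of $A_j$ for each $j\ge1$, filled up to size $m$ uniformly from $A_0$. An answer $f$ *supports* $j$ if
$$\mu_f\in I_j=[\beta w^j/2,\ 3w^j/\beta].$$
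These intervals are disjoint. If there are $Q$ pools, run $\lceil2\nu^{-2}\ln(5Q^{d+2}/\theta)\rceil$ independent tests on each tuple, and *veto* a least supported hypothesis.

**Theorem 3.** *Let $\mathcal A$ be $(\gamma,p,\eta)$-weak for $y$, with $\eta\le w^{d+1}/2$ and $m\ge w^{-(d+1)}$. With probability at least $1-\theta/5$, for every tuple of clean pools the vetoed hypothesis is false for $y$.*

### 3.3 From Vetoes to Clusters

**Definition 2.** *The height of a family $\mathcal F$ of labelings is the largest $h$ for which there are elements $A_0,\dots,A_h$ and members $g_1,\dots,g_h\in\mathcal F$ such that $g_j$ satisfies $\mathcal H_j$ for every $j\le h$.*

Such elements are automatically distinct. For a set $\mathcal S$ of pools, let $\mathcal F(\mathcal S)$ consist of all labelings $\mathcal S\to[K]$ that satisfy no vetoed hypothesis on a tuple from $\mathcal S$. By construction, $\mathcal F(\mathcal S)$ has height at most $d$. Write $A\approx_{\mathcal S}A'$ if $g(A)=g(A')$ for all $g\in\mathcal F(\mathcal S)$.

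**Theorem 4.** *Let $\mathcal F$ be a family of labelings of a finite set into $[K]$, of height at most $d$.*

*(a) The common refinement of its members has at most $K^d$ classes.*

*(b) If $d=1$, all nonconstant members induce the same partition.*

*(c) An unknown nonconstant member can be identified by querying at most $Kd-1$ of its values.*

Some pools may not be clean, and their vetoes may be wrong. The algorithm therefore works with a random sample of pools and attaches the others one at a time.

---

**Algorithm 1.** Adaptive Row Segmentation

**Input:** $\mathcal A$ and the parameters $K,L,\gamma,p,\theta,\varepsilon$.
**Output:** a partition $\pi$ of $X$.

1. Set $s=\lceil10K^d/(\theta\varepsilon)\rceil$ and $\delta=\theta\zeta/(40s)$. Build the pools as in Section 3.1.
2. Compute all vetoes as in Section 3.2.
3. Draw $x_1,\dots,x_s$ independently and uniformly from the union of the pools, and let $\mathcal S$ be the set of their pools. Open one cluster for each class of $\approx_{\mathcal S}$.
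4. For each pool $A\notin\mathcal S$, look for $A'\in\mathcal S$ with $A\approx_{\mathcal S\cup\{A\}}A'$. If there is one, add $A$ to the cluster of $A'$. Otherwise call $A$ an *orphan*.
5. Add the orphans and the instances outside all pools to any existing cluster.

---

**Remark 3.** By Theorem 4(a), $|\mathcal F(\mathcal S)|\le K^{K^d}$, so this family can be built by adding one pool at a time. For fixed parameters the algorithm runs in polynomial time, with symmetric eigendecomposition as a primitive.

## 4 Theoretical Limits

### 4.1 Identifiability

Divide $X$ into $N$ blocks, and let $\mathcal F$ be a family of labelings into $[K]$ that are constant on blocks. If one base clusterer is weak for every member of $\mathcal F$, then its answers cannot tell the members apart. Height decides when this happens.

**Theorem 5.** *(a) Suppose $\mathcal F$ has height at most $1/p$ and $m\ge2N$. Then some base clusterer with $L=N$ is $(1/(4N^2),p,\eta)$-weak for every member of $\mathcal F$ and every $\eta>0$.*

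*(b) Suppose $\mathcal F$ has height greater than $1/p$, and fix any $\gamma>0$ and $L$. If $\eta\le w^{d+1}/2$, $m\ge w^{-(d+1)}$ and each block has at least $m$ instances, then no base clusterer is $(\gamma,p,\eta)$-weak for every member of $\mathcal F$.*

### 4.2 Optimality of Both Counts

The next bounds allow unlimited calls and computation.

**Theorem 6.** *Let $d=\lfloor1/p\rfloor$ and $\eta>0$.*

*(a) Let $K^d$ divide $n$. For every scheme without label queries, there are a labeling $y$ and a $(1,p,\eta)$-weak base clusterer with $L=K$ such that, with probability at least $1/d$, the output has at least $K^d$ clusters or impurity at least $1/(dK^d)$.*

*(b) Let $Kd$ divide $n$ and $m\ge2Kd$. For every scheme with at most $Kd-2$ label queries, there are a balanced labeling $y$ and a $(1/(4K^2d^2),p,\eta)$-weak base clusterer with $L=Kd$ such that, with probability at least $1/4$, at least $n/(Kd)$ instances are mislabeled.*

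**Remark 4.** Theorems 1 and 6 separate the two weaknesses of a base algorithm. A small margin raises the required data size, number of calls and resolution. A small success probability causes a loss that no amount of unlabeled data removes.

### 4.3 Adaptivity and Resolution

**Theorem 7.** *For each $\gamma\in(0,1)$ there is $\alpha\in(0,1/8]$ with the following property. Fix $\eta\in(0,1/2]$ and integers $r,Q\ge1$, and let $m\to\infty$ with $n\ge m$. Consider a scheme that makes $e^{o(m)}$ calls, queries no labels, and returns at most $Q$ clusters. For each claim below, there are random two-class labelings, with $(\gamma,1,\eta)$-weak base clusterers and $L=2$, on which the claim holds with probability tending to one.*

*(a) If the scheme uses at most $r$ rounds, its impurity is at least $\alpha^{r+1}/2$.*

*(b) With any number of rounds, its impurity is at least $\alpha\eta/2$.*

**Remark 5.** The row segmentation of [4] has $r=1$. Part (b) shows that error $\varepsilon$ requires a guarantee on segments whose minority fraction is $O(\varepsilon)$. The most demanding feature of Definition 1 therefore cannot be dropped.

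## 5 Category Utility

ARI and NMI penalize a partition for being much finer than the truth, and the intervals $I_j$ rely on this. Category utility has no such penalty. The common refinement of two partitions has full utility for both, so Theorem 1(b) fails for it. The other two conclusions survive with a larger $d$.

**Theorem 8.** *Replace the event in Definition 1 by $U_c(\mathcal A(T),y|_T)\ge\gamma G(T)$. Then Theorem 1(a) and (c), and the bounds on calls and rounds, hold for a modified test with $d=\lceil32L/(\gamma p)\rceil$.*

## 6 Conclusion

Under a weak guarantee on all sufficiently mixed segments, the success probability $p$ of the base algorithm determines what row segmentation can recover from large data. The worst-case cost of unreliability is exactly $K^{\lfloor1/p\rfloor}$ clusters or, for small margins, exactly $K\lfloor1/p\rfloor-1$ labels. Both numbers come from the height of a family of partitions. The exact label count for large margins and the exact counts for category utility remain open.

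## Appendix A: Proof of Lemma 1

Let $\Delta_{ij}=p_{ij}-a_ib_j$, $\tau=\sum_{i,j}|\Delta_{ij}|$ and $\bar\mu=\max\{\mu_f,\mu_g\}$. The column sums of $\Delta$ vanish. Hence, if $i_0$ is the largest cluster of $f$,
$$\tau\le2\sum_{i\ne i_0}\sum_j|\Delta_{ij}| .$$
Row $i$ has $\ell_1$-norm at most $2a_i$, so $\tau\le4\mu_f$, and symmetrically $\tau\le4\mu_g$. Since $U_c=\sum\Delta_{ij}^2/a_i$, Cauchy–Schwarz also gives $\tau\le2\sqrt{K\mu_fU_c}$.

It suffices to prove $\tau\ge c\bar\mu$. This gives $\min\{\mu_f,\mu_g\}\ge c\bar\mu/4\ge\beta\bar\mu$, and $U_c\ge c^2\mu_g/(4K)\ge\beta G_g$.

*ARI.* Put $\kappa=m/(m-1)$ and $G_\wedge=1-\sum p_{ij}^2$. The definition of ARI can be written as
$$\mathrm{ARI}=1-\frac{2G_\wedge-G_f-G_g}{G_f+G_g-2\kappa G_fG_g}.\tag{1}$$
The numerator is nonnegative, and the denominator is positive because $0<\kappa G_g<1$ and $\kappa G_f\le1$. Replacing $\kappa$ by $1$ can therefore only increase the expression, so
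$$\gamma\le\frac{2\sum\Delta_{ij}(p_{ij}+a_ib_j)}{G_f(1-G_g)+G_g(1-G_f)}\le\frac{2\tau}{\bar\mu/(KL)} .$$
Here we used that the positive entries of $\Delta$ sum to $\tau/2$, that $1-G_g\ge1/K$, and that $1-G_f\ge1/L$. Thus $\tau\ge c\bar\mu$.

*NMI.* A distribution with mass $\mu$ outside its largest atom has entropy at least $\mu\ln(1/\mu)$, and at least $-\ln(1-\mu)\ge\mu$. Hence
$$H\ge\tfrac12\mu\ln(e/\mu).\tag{2}$$
From $I\ge\gamma\sqrt{H_fH_g}$ and $I\le\min\{H_f,H_g\}$ we get $I\ge\gamma^2\max\{H_f,H_g\}$.

Let $x=\tau/\bar\mu$. We may assume $x<1/2$. Two distributions on $KL$ points at $\ell_1$-distance $\tau\le1/2$ have entropies within $\tau\ln(KL/\tau)$ of each other [20, Theorem 17.3.3]. Applying this to $(p_{ij})$ and $(a_ib_j)$ gives
$$I\le x\bar\mu\ln(eKL/x)\ln(e/\bar\mu).$$
By (2), $\gamma^2\le2x\ln(eKL/x)\le4\sqrt{KLx}$. So $x\ge c$. ∎

## Appendix B: Proof of Theorem 2

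We have $\omega\ge\delta^{C_0}$ for a suitable $C_0$. Thus every cell that is split, and every pool, has at least $m$ instances, and there are at most $\delta^{-C_0}$ pools. The bound on calls follows by summing $R$ over cells and rounds.

Consider a cell $U$ of size $N$ that is split and has $G(U)\ge\delta$. Let $\mathbf Y$ be the $N\times K$ indicator matrix of $y$ with centered columns, and put $V=\|\mathbf Y\|_F^2=NG(U)$. The matrix $\mathbf P_f$ is an orthogonal projection of rank less than $L$. It is supported on $T$, annihilates constants, and satisfies $\|\mathbf P_f\mathbf Y\|_F^2=mU_c(f,y|_T)$. Let $\mathbf M=\mathbb E\widehat{\mathbf M}$.

*Step 1: signal.* For a uniform segment, $\mathbb E\,G(T)\ge G(U)/2$. Segments with $\mu(T)<\eta$ have $G(T)<2\eta\le G(U)/4$. Therefore
$$\frac Nm\,\mathbb E\|\mathbf P_f\mathbf Y\|_F^2\ge p\beta V/4 .$$
Rows of $\mathbf Y$ have squared norm at most $2$, so deleting the diagonal costs at most $2LN/m\le p\beta V/8$. Hence
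$$\operatorname{tr}(\mathbf Y^\top\mathbf M\mathbf Y)\ge4\lambda V .$$

*Step 2: few large eigenvalues.* Two distinct instances both lie in $T$ with probability at most $(m/N)^2$. Applying Cauchy–Schwarz to each entry gives $\|\mathbf M\|_F^2\le\mathbb E\|\mathbf P_f\|_F^2\le L$.

The matrix $\mathbf Z=(N/m)(\mathbf P_f-\operatorname{diag}\mathbf P_f)$ is supported on $T$ and has norm at most $N/m$. It follows that $\|\mathbf M\|\le1$ and $\mathbb E\mathbf Z^2\preceq(N/m)\mathbf I$.

We use the matrix Bernstein inequality [21]. For independent centered symmetric $N\times N$ matrices $\mathbf X_i$ with $\|\mathbf X_i\|\le b$ and $\|\sum\mathbb E\mathbf X_i^2\|\le v$, it states that
$$\Pr\Big\{\Big\|\sum\mathbf X_i\Big\|\ge u\Big\}\le2N\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$
Take $b=2N/m$, $v=RN/m$ and $u=R\lambda$. Then $\|\widehat{\mathbf M}-\mathbf M\|\le\lambda$ except with probability $\theta/(5nt)$. There are at most $nt$ splits, so we may assume this holds for all of them.

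By Weyl's inequality, at most $L/\lambda^2\le D$ eigenvalues of $\widehat{\mathbf M}$ exceed $2\lambda$. All their eigenvectors are therefore kept. Let $\mathbf \Pi_0$ be the projection onto their span. Since $\|\widehat{\mathbf M}\|\le2$,
$$3\lambda V\le\operatorname{tr}(\mathbf Y^\top\widehat{\mathbf M}\mathbf Y)\le2\|\mathbf \Pi_0\mathbf Y\|_F^2+2\lambda V .$$
So $\|\mathbf \Pi_0\mathbf Y\|_F^2\ge\lambda V/2$.

*Step 3: rounding.* Let $\mathbf \Phi$ hold the scaled eigenvectors and $\mathbf \Psi$ their rounded versions. Let $\mathbf \Pi$ be the projection onto vectors that are constant on the new cells. As $\mathbf \Psi^\top(\mathbf I-\mathbf \Pi)=0$,
$$\begin{aligned}\sqrt{\lambda NV/2}\le\|\mathbf \Phi^\top\mathbf Y\|_F&\le\|\mathbf \Phi^\top\mathbf \Pi\mathbf Y\|_F+\|(\mathbf \Phi-\mathbf \Psi)^\top(\mathbf I-\mathbf \Pi)\mathbf Y\|_F\\&\le\sqrt N\,\|\mathbf \Pi\mathbf Y\|_F+\sigma\sqrt{NDV}.\end{aligned}$$
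Thus $\|\mathbf \Pi\mathbf Y\|_F^2\ge\lambda V/8$, and the new cells $U'$ satisfy
$$\sum_{U'}|U'|G(U')=V-\|\mathbf \Pi\mathbf Y\|_F^2\le(1-\lambda/8)V .$$

Let $V_\ell$ be the sum of $|U|G(U)$ over cells of size at least $\omega n$ after $\ell$ rounds. Splitting never increases this sum, and cells with $G(U)<\delta$ contribute at most $\delta n$. Hence
$$V_{\ell+1}\le(1-\lambda/8)V_\ell+\lambda\delta n/8 .$$
Since $V_0\le n$, we get $V_t\le2\delta n$.

*Step 4: small cells.* In any split, index the new cells by their rounded coordinates $\sigma z$, with $z\in\mathbb Z^D$ padded by zeros. Let $q_z$ be their relative sizes. Rounding toward zero gives $\sum q_z\|z\|^2\le D/\sigma^2$. With $\chi=D/(D+1)$, Hölder's inequality yields
$$\sum_zq_z^\chi\le\Big(\sum_zq_z(1+\|z\|^2)\Big)^\chi\Big(\sum_z(1+\|z\|^2)^{-D}\Big)^{1-\chi}\le B .$$
For the last step, $(1+\|z\|^2)^D\ge\prod_i(1+z_i^2)$ and $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$.

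The final cells therefore satisfy $\sum(|U|/n)^\chi\le B^t$. Those of size below $\omega n$ cover at most $\omega^{1-\chi}B^tn=\delta n$ instances. ∎

## Appendix C: Proof of Theorem 3

Fix a tuple of clean pools. At most one $\mathcal H_j$ holds for $y$, so suppose that one does. Call an instance *stray* if its label differs from the label of its pool. A test segment contains at most $\zeta m$ strays in expectation. With probability at least $1-\nu/2$, it contains at most $w^{d+2}m$.

We have $w\le1/8$ and $w^im\le m_i\le2w^im$. On the event above, the number of instances whose label is not $y(A_0)$ is at least $m_j-w^{d+2}m\ge m_j/2$. It is at most $\sum_{i\ge j}m_i+w^{d+2}m\le3w^jm<m/2$. Consequently,
$$\eta\le w^j/2\le m_j/(2m)\le\mu(T)\le3w^j .\tag{3}$$
By Lemma 1, a successful answer supports $j$. Each test therefore supports $j$ with probability at least $p-\nu/2$.

An answer supports at most one index, so the vetoed index is supported in at most a fraction $1/(d+1)=p-\nu$ of the tests. By Hoeffding's inequality, $j$ is vetoed with probability at most $\theta/(5Q^{d+2})$. A union bound over tuples finishes the proof. ∎

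## Appendix D: Proof of Theorem 4

(a) Suppose $U_0$ consists of $K^d+1$ elements, any two of which are separated by some member of $\mathcal F$. For $i=1,\dots,d+1$, do the following:

- choose $g'_i\in\mathcal F$ that is nonconstant on $U_{i-1}$;
- let $U_i$ be a largest class of $g'_i$ within $U_{i-1}$;
- choose $B_i\in U_{i-1}\setminus U_i$.

This is possible because $|U_i|\ge K^{d-i}+1\ge2$ for $i\le d$.

Take $A_0\in U_{d+1}$, and put $A_j=B_{d+2-j}$ and $g_j=g'_{d+2-j}$. The set $U_{d+2-j}$ contains $A_0,\dots,A_{j-1}$, and $g_j$ is constant on it and takes another value at $A_j$. So $g_j$ satisfies $\mathcal H_j$ for every $j\le d+1$, a contradiction.

(b) Let $g_1,g_2$ be nonconstant members that induce different partitions. After exchanging them if necessary, there is a pair $A_0,A_1$ separated by $g_1$ but not by $g_2$. Choose $A_2$ with $g_2(A_2)\ne g_2(A_0)$. Then the height is at least $2$.

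(c) Let $g$ be the unknown member, and let $Z_k$ be the set of queried elements with answer $k$. Say that $A$ is *settled by $k$* if $Z_k\neq\emptyset$ and every member of $\mathcal F$ that is constant on $Z_k$ is constant on $Z_k\cup\{A\}$. In that case $g(A)=k$. Query unsettled elements until none remain or $Kd-1$ queries have been made.

List $Z_k$ as $A_0,\dots,A_{r-1}$ in order of query. For $j\ge1$, the element $A_j$ was unsettled when queried, so some member satisfies $\mathcal H_j$. Append an element $A_r$ with $g(A_r)\ne k$. Then $g$ satisfies $\mathcal H_r$, and hence $|Z_k|\le d$.

If $|Z_k|=d$, then no element with label $k$ is unsettled, because querying it would make $|Z_k|=d+1$. After $Kd-1$ queries, all but one of the sets $Z_k$ have size $d$. Every element still unsettled must carry the one remaining label. ∎

## Appendix E: Proof of Theorem 1

By construction, $\delta$ is within constant factors of $\varepsilon$, and $\delta\le\zeta\le w^{d+1}/2$. For large $C$, Lemma 1 and our assumptions give the hypotheses of Theorems 2 and 3. The vetoes take one round and $\varepsilon^{-O(1)}\le n/m$ calls. This proves the bounds on calls and rounds.

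Condition on the pools and vetoes, and assume the conclusions of Theorems 2 and 3. These fail with probability at most $2\theta/5$. Call a pooled instance *bad* if it is stray or its pool is not clean. There are at most $2\delta n+2\delta n/\zeta\le4\delta n/\zeta$ bad instances. We exclude three further events.

*A bad sample.* The pools cover at least $n/2$ instances. So some $x_i$ is bad with probability at most $8s\delta/\zeta=\theta/5$.

*Many orphans.* Draw one more instance $x_{s+1}$. Apply Theorem 4(a) to the pools of all $s+1$ instances. The pool of $x_{s+1}$ is an orphan exactly when no other sampled instance has its pool in the same class. At most $K^d$ of the $s+1$ instances have this property. By exchangeability, orphans cover at most $nK^d/(s+1)$ instances in expectation. They cover more than $\varepsilon n/2$ with probability at most $\theta/5$.

*A one-class sample.* Suppose $\mu(X)\ge\varepsilon$. For every $k$, pools with label other than $k$ cover at least $(\varepsilon-3\delta)n\ge\varepsilon n/2$ instances. So $y$ is constant on $\mathcal S$ with probability at most $(1-\varepsilon/2)^{s-1}\le e^{-5/\theta}\le\theta/5$.

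Outside these events all pools of $\mathcal S$ are clean, so the true pool labeling belongs to $\mathcal F(\mathcal S)$. Each class of $\approx_{\mathcal S}$ therefore has a single true label, which we give to its cluster. For a clean pool $A\notin\mathcal S$, the true labeling also belongs to $\mathcal F(\mathcal S\cup\{A\})$. Unless $A$ is an orphan, it joins a cluster with label $y(A)$.

Only unpooled instances, bad instances and orphans can be mislabeled. Their number is at most
$$\delta n+4\delta n/\zeta+\varepsilon n/2\le\varepsilon n .$$
Together with Theorem 4(a), this proves (a).

If $p>1/2$, then $d=1$. By Theorem 4(b), $\approx_{\mathcal S}$ is then the true partition of $\mathcal S$. Distinct clusters receive distinct labels, which proves (b).

For (c), apply Theorem 4(c) to $\mathcal F(\mathcal S)$. Answer a query about a pool by querying a sampled instance in it. No sampled instance is stray, so the answers are correct. ∎

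## Appendix F: Proofs of Theorems 5 and 6

**Theorem 5(a).** Given $T$, order the blocks that meet it as $A_0,A_1,\dots$, by decreasing size of intersection. For $g\in\mathcal F$ nonconstant on $T$, let $j(g)$ be the least $j$ with $g(A_j)\ne g(A_0)$. Let $J$ be the set of these indices. If $j_1<\dots<j_h$ lie in $J$, then $A_0,A_{j_1},\dots,A_{j_h}$ witness height $h$. So $|J|\le1/p$.

If $J$ is empty, return one cluster. Otherwise choose $j\in J$ uniformly, and return the partition $f$ of $T$ that merges $A_0,\dots,A_{j-1}$ and keeps the other blocks separate.

Fix $g$ nonconstant on $T$. With probability at least $p$ we have $j=j(g)$, and then $f$ refines $g$. If $q=|A_j\cap T|/m$, then $\mu_f\le Nq$ and $\mu_g\ge q$. In particular $G_f\le2NG_g$. By (1) with $G_\wedge=G_f$,
$$\mathrm{ARI}\ge\frac{G_g}{G_f}(1-\kappa G_f)\ge\frac1{2N}\cdot\frac{m/N-1}{m-1}\ge\frac1{4N^2}.$$
For NMI, the function $x\ln(eN/x)$ increases on $(0,N]$. Together with (2), this gives
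$$H_f\le\mu_f\ln(eN/\mu_f)\le N\mu_g\ln(e/\mu_g)\le2NH_g .$$
Hence $\mathrm{NMI}=\sqrt{H_g/H_f}\ge(2N)^{-1/2}\ge1/(4N^2)$. ∎

**Theorem 5(b).** Take blocks $A_0,\dots,A_{d+1}$ and labelings $g_1,\dots,g_{d+1}$ that witness height $d+1$, and form one test segment. There are no strays, so (3) holds for $g_j$ for every $j$. A clusterer that is weak for all the $g_j$ would give probability at least $p$ to each of the $d+1$ disjoint events $\{\mu_f\in I_j\}$. This contradicts $p>1/(d+1)$. ∎

**Theorem 6(a).** Divide $X$ into equal blocks indexed by $[K]^d$, and let $y_1,\dots,y_d$ be the coordinates. On each call, return the restriction of a uniformly chosen $y_j$. This clusterer is $(1,p,\eta)$-weak for every $y_j$, so the law of the output does not depend on which one is true.

Suppose the output has fewer than $K^d$ clusters. Give each cluster its majority value in each coordinate. Some vector in $[K]^d$ is given to no cluster, so every instance of that block is wrong in some coordinate. The $d$ impurities therefore sum to at least $K^{-d}$, and one of them is at least $1/(dK^d)$. Averaging over $j$ proves the claim. ∎

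**Theorem 6(b).** Take $Kd$ equal blocks, and let $\mathcal F$ consist of the labelings that use each label on exactly $d$ blocks. The hypothesis $\mathcal H_j$ needs $j$ blocks with a common label, so the height is at most $d$. Theorem 5(a) supplies one clusterer for the whole family.

Choose $y\in\mathcal F$ uniformly. We may assume that exactly $Kd-2$ distinct blocks are queried. At each step the labels of the unqueried blocks are exchangeable. The last two blocks therefore have different labels with probability $(Kd-d)/(Kd-1)\ge1/2$. In that case two labelings remain equally likely, and they differ on $2n/(Kd)$ instances. Any output errs on at least $n/(Kd)$ instances for one of them. ∎

## Appendix G: Proof of Theorem 7

Let $f,g$ be binary labelings of a segment, with $g$ nonconstant and $m\ge4$. Suppose they differ on a fraction $\rho\le\xi\bar\mu$ of it, where $\bar\mu=\max\{\mu_f,\mu_g\}$ and $\xi\le1/2$.

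In (1), the numerator is $2\rho(1-\rho)$ and the denominator is at least $2\bar\mu/3$. So $\mathrm{ARI}\ge1-3\xi$. Each of the two conditional entropies is at most $\rho\ln(e/\rho)$, so (2) gives
$$\mathrm{NMI}\ge\frac{2I}{H_f+H_g}\ge1-4\xi\ln(e/\xi).$$
Fix $\xi$ so small that both bounds are at least $\gamma$, and put $\alpha=\xi/4$.

Give the instances independent depths $h(x)\ge0$ with $\Pr\{h\ge i+1\mid h\ge i\}=\alpha_i$. Set $y=h\bmod2$ and $y_i=\min\{h,i\}\bmod2$. For a segment $T$, let $t_i$ count its instances of depth at least $i$. Say that $i$ *qualifies* if
$$t_{i+1}\le\xi m\max\{\mu_{y_i}(T),\eta\}.$$
Let $\mathcal A$ return $y_i|_T$ for the least qualifying $i$. The labelings $y_i$ and $y$ differ on at most $t_{i+1}$ instances of $T$, so $\mathcal A$ is $(\gamma,1,\eta)$-weak.

Let $\mathcal A_\ell$ follow the same rule, except that it returns $y_\ell|_T$ if no index below $\ell$ qualifies. It depends only on the truncated depths $\min\{h,\ell\}$. It agrees with $\mathcal A$ whenever some index at most $\ell$ qualifies.

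(a) Take all $\alpha_i=\alpha$, and simulate the scheme using $\mathcal A_\ell$ in round $\ell$. A segment in that round depends only on $\min\{h,\ell-1\}$ and the scheme's coins. Condition on these, which fixes $u=t_{\ell-1}$.

If $u\le\xi\eta m$, then $\ell-1$ qualifies. Otherwise, Chernoff bounds give
$$\alpha u/2\le t_\ell\le2\alpha u,\qquad t_{\ell+1}\le2\alpha^2u,$$
except with probability $e^{-\Omega(m)}$. Instances of depth $\ell-1$ and instances of depth at least $\ell$ have different $y_\ell$-labels. So $m\mu_{y_\ell}(T)\ge\alpha u/2$, and $\ell$ qualifies. By a union bound, the simulation equals the real run with probability tending to one.

The simulated output depends only on $\min\{h,r\}$ and the coins. Given these, the $(1+o(1))\alpha^rn$ instances of depth at least $r$ have independent labels, each taking either value with probability at least $\alpha/(1+\alpha)$. Apply a Chernoff bound to each of the at most $2^Q$ labelings of the output clusters. With probability tending to one, all of them make at least $\alpha^{r+1}n/2$ errors.

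(b) Take $\alpha_0=1/2$, $\alpha_1=\xi\eta/2$ and $\alpha_2=0$, and simulate with $\mathcal A_1$ in every round. Each segment has $t_2\le\xi\eta m$ except with probability $e^{-\Omega(m)}$. The simulation again equals the real run with probability tending to one.

Its output depends only on $\min\{h,1\}$ and the coins. About $n/2$ instances have positive depth, and any fixed guess is wrong on each of them independently with probability at least $2\alpha\eta$. The same union bound gives impurity at least $\alpha\eta/2$. ∎

## Appendix H: Proof of Theorem 8

Theorem 2 applies with $\beta=\gamma$. In Section 3.2 use $w=\gamma/64$, $\nu=p/2$ and $\zeta=\nu w^{d+2}/2$. Let $T_j$ be the part of the test segment drawn from $A_j$. Say that $f$ supports $j$ if
$$\|\mathbf P_f\mathbf 1_{T_j}\|^2\ge\gamma m_j/16 .$$
The vectors $\mathbf 1_{T_j}/\sqrt{m_j}$ are orthonormal and $\operatorname{tr}\mathbf P_f\le L$. An answer therefore supports at most $16L/\gamma$ indices. The least supported index has frequency at most $16L/(\gamma(d+1))\le p-\nu$.

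Suppose $\mathcal H_j$ holds and there are at most $w^{d+2}m$ strays, so that (3) holds. Let $\mathbf e,\mathbf e'$ be the indicator vectors of the labels $y(A_0)$ and $y(A_j)$. The indicator matrix of $y|_T$ equals
$$\mathbf 1_T\mathbf e^\top+\mathbf 1_{T_j}(\mathbf e'-\mathbf e)^\top+\mathbf E .$$
The nonzero rows of $\mathbf E$ belong to strays or to parts $T_i$ with $i>j$. There are at most $4wm_j$ of them, each of squared norm at most $2$. A successful answer thus satisfies
$$\gamma m_j/2\le\gamma mG(T)\le mU_c\le4\|\mathbf P_f\mathbf 1_{T_j}\|^2+16wm_j ,$$
and so it supports $j$.

The Hoeffding argument of Appendix C now gives the conclusion of Theorem 3. The proof of Theorem 1(a) and (c) in Appendix E applies unchanged. ∎
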